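# Oracle Properties of Broken Adaptive Ridge Fusion at a Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

*Abstract:* The broken adaptive ridge (BAR) imitates an $\ell_0$ penalty by a sequence of reweighted ridge fits. Its oracle theory requires an initial estimator that already separates zero from nonzero contrasts. In signal and image denoising, however, the initial estimator is essentially the noisy data. We prove that BAR fusion succeeds from this start, even when the jumps are much smaller than the noise. We assume a bounded signal, independent sub-Gaussian errors with bounded densities, and a suitable polylogarithmic tuning parameter. On lattices of dimension at least two, and on all bounded-degree graphs satisfying a two-dimensional isoperimetric inequality, the estimator obeys an $\ell_0$ oracle inequality up to a factor $n^{o(1)}$, relative to images with separated gray levels. For such images it is minimax up to that factor after $O(\sqrt{\log n})$ fits. On a chain with jumps of any fixed size and segments longer than a power of $\log n$, it locates all change points to polylogarithmic accuracy, has no jumps elsewhere, and estimates the levels with oracle efficiency. For a signal of this kind, $\ell_1$ fusion is polynomially worse under every tuning.

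*Key words and phrases:* Change points, image denoising, oracle inequality, reweighted $\ell_2$-penalization.

## 1. Introduction

Copy number profiles, images and areal data are often modeled as piecewise constant functions on a graph. Penalizing the number of jumps gives accurate estimates of such functions (Boysen *et al.*, 2009; Fan and Guan, 2018), but leads to a combinatorial problem. The total variation, or $\ell_1$ fusion, penalty is its convex relaxation (Rudin *et al.*, 1992; Tibshirani *et al.*, 2005). It is nearly optimal on lattices of dimension at least two (Hütter and Rigollet, 2016), and can be far from optimal on a chain (Fan and Guan, 2018).

A third approach repeats a ridge fit, dividing each squared difference by its value in the previous fit. The idea is related to the FOCUSS algorithm of Gorodnitsky and Rao (1997). Smoothed versions were used for segmentation by Rippe *et al.* (2012), Frommlet and Nuel (2016), and Goepp and van de Kassteele (2022). Dai *et al.* (2018) proved an oracle property for the unsmoothed version, the *broken adaptive ridge* (BAR), in variable selection; see Cubadda *et al.* (2026) for a recent extension to time series. Dai, Chen and Li (2020) treated general linear contrasts and applied the method to signals and images.

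Their theorem does not cover those applications. With an identity design, rescaled to meet their eigenvalue condition, it requires jumps larger than $\sqrt n$ noise standard deviations. The obstacle is more than a matter of rates. The oracle theory of BAR is local, as is the theory of nonconvex reweighting in Daubechies *et al.* (2010): it shows that the iteration preserves a pattern already present in the initial value. At a fixed noise level, the initial weights do not separate true jumps from noise. Moreover, the first fit blurs weak jumps, and a difference that becomes very small never recovers. To our knowledge, no published result shows that the iteration finds the structure in this regime.

We give two such results, for bounded signals and sub-Gaussian errors with bounded densities. First, on bounded-degree graphs with two-dimensional isoperimetry, BAR fusion satisfies an $\ell_0$ oracle inequality over images with separated gray levels. For suitable polylogarithmic tuning, the loss is a factor $n^{o(1)}$. The regions may have any shape and size. Second, on a chain with well-spaced jumps of any fixed size, BAR fusion localizes the change points and estimates the levels as if the change points were known. Rates at least as good are known for $\ell_0$ estimators. What is new is that they are nearly attained by the unmodified ridge iteration, from an inconsistent start.

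Section 2 defines the procedure, and Section 3 states the oracle properties. Section 4 makes a comparison with $\ell_1$ fusion, and Section 5 discusses limitations. The proofs are in the Supplementary Material at the end of the paper.

## 2. BAR fusion procedure

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, and suppose that
$$y=\beta_0+\varepsilon\in\mathbb R^V .$$
Orient the edges arbitrarily, and put $(Df)_e=f_j-f_i$ for $e=(i,j)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. Products and quotients of edge vectors are entrywise.

The initial value is the ridge estimator $\hat\beta^{(0)}=y/(1+\xi)$, with $\xi\ge0$ fixed. Given $z^{(t)}=D\hat\beta^{(t)}$, define for any vector $x$
$$S_tx=\arg\min_f\big\{\|x-f\|^2+\lambda\|Df/z^{(t)}\|^2\big\},\tag{2.1}$$
and let $B_t(x)$ be the minimum value. If $z^{(t)}_e=0$, we impose $(Df)_e=0$ and read $0/0$ as $0$. The iteration is
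$$\hat\beta^{(t+1)}=S_ty.\tag{2.2}$$
This is the BAR fusion of Dai, Chen and Li (2020), that is, their fused BAR with no penalty on the individual coefficients. They use this version in their real image example. The iterates are bounded, and we write $\hat\beta$ for any limit point.

The matrix $S_t$ depends on the data, but it can be applied to the signal and the noise separately. With $r_t(x)=DS_tx/z^{(t)}$, the differences evolve multiplicatively:
$$z^{(t+1)}=z^{(t)}\,r_t(y).\tag{2.3}$$

**Example 2.1** (*Image denoising*). The graph is the lattice $\{1,\dots,k\}^q$, with $q\ge2$ fixed. Here $\|D\beta_0\|_0$ is the total size of the boundaries between regions.

**Example 2.2** (*Signal approximation*). The graph is the chain, in which edge $e$ joins $e$ to $e+1$. The change points are the edges with $(D\beta_0)_e\ne0$.

## 3. Oracle properties

Let $\partial A$ be the set of edges with exactly one endpoint in $A$. We use the following conditions, whose constants do not depend on $n$.

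(A1) The errors are independent, have densities bounded by $M$, and satisfy $E\exp(a\varepsilon_i)\le\exp(a^2/2)$ for all real $a$.

(A2) $\|\beta_0\|_\infty\le H$.

(A3) All degrees are at most $d$, and $|\partial A|\ge c_0|A|^{1/2}$ whenever $|A|\le n/2$, where $c_0>0$.

(A4) The graph is the chain, and every nonzero jump of $\beta_0$ has absolute value at least $\Delta>0$.

Conditions (A1) and (A2) fix the noise scale and keep the signal-to-noise ratio bounded. Conditions (A3) and (A4) are alternatives. The former holds in Example 2.1 (Bollobás and Leader, 1991) and for bounded-degree expanders. In the latter, $\Delta$ may be arbitrarily small.

### 3.1. Image denoising

Let $\mathfrak B(\delta)$ be the set of vectors in $[-H,H]^V$ whose distinct values differ by at least $\delta$. The procedure does not use these values. We begin with two deterministic lemmas, for graphs with degrees at most $d$.

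**Lemma 1.** *Let $\|w\|_\infty\le\rho$, where $\rho\ge1$, and let $2\le p\le\log n$. Put $\eta=S_tD'w$ and $\theta=\rho(d\log n/\lambda)^{1/2}$. Then, whatever the value of $z^{(t)}$:*

(a) $\|\eta\|_p\le\theta\|z^{(t)}\|_p$ *and* $\|\eta\|^2+\lambda\|r_t(D'w)\|^2\le\theta^2\|z^{(t)}\|^2$;

(b) $\|D\eta\|_{p-1}^{p-1}\le(2\theta)^p\|z^{(t)}\|_p^p$.

**Lemma 2.** *Let $\lambda\ge1$, $0<\delta\le1$, $b\in\mathfrak B(\delta)$ and $x\in\mathbb R^V$. If $\|S_t(y-x)\|_\infty\le\delta/8$, then*
$$B_{t+1}(x)\le C\lambda\delta^{-2}\big\{B_t(x)+\|x-b\|^2+\|Db\|_0\big\},$$
*where $C$ depends only on $d$ and $H$.*

**Remark 1.** Lemma 2 allows the blurring of the signal to grow by a factor $\lambda^{O(m)}$ in $m$ steps. Lemma 1(b) can be applied with a decreasing sequence of exponents, and then the noise shrinks by a factor $\lambda^{-cm^2}$. The noise is therefore removed before the signal is seriously damaged.

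**Theorem 1** (Oracle inequality). *Suppose that (A1)–(A3) hold. With probability $1-O(1/n)$, the following is true for all $\lambda\in[(\log n)^{14},n]$ simultaneously. Put $m=\lceil4(\log n/\log\lambda)^{1/2}\rceil$ and*
$$\mathcal R=\exp\big\{45(\log n\log\lambda)^{1/2}\big\}\inf_{b\in\mathfrak B(\lambda^{-1/5})}\big\{\|b-\beta_0\|^2+\|Db\|_0+1\big\}.$$

(i) *For every $t\ge2m$, $\|\hat\beta^{(t)}-\beta_0\|^2\le\mathcal R$.*

(ii) *There is a set $F$ of at most $\mathcal R$ edges such that $|z^{(t)}_e|\le n^{-2^{t-2m}}$ for all $e\notin F$ and $t\ge2m$.*

*In particular, $\|\hat\beta-\beta_0\|^2\le\mathcal R$ and $\|D\hat\beta\|_0\le\mathcal R$.*

**Remark 2.** The leading factor is $n^{o(1)}$ whenever $\lambda=n^{o(1)}$, and $\lambda$ may be chosen from the data within the stated range. Take $\lambda=(\log n)^{14}$, and let $\beta_0\in\mathfrak B(\delta)$ have at most $s$ boundary edges, with $\delta\in(0,H]$ fixed. Then the squared error and the number of estimated boundary edges are at most $(s+1)n^{o(1)}$. Since $\|\hat\beta\|\le\|y\|$, the exceptional event adds only a constant to the expected error. A square image with boundary length $O(\sqrt n)$ is thus recovered with mean squared error at most $n^{-1/2+o(1)}$ per pixel.

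For standard normal errors and $d\le s\le n$, no estimator has worst-case risk of smaller order than $s$ on this class. Indeed, the $\{0,\delta\}$-valued vectors supported on a fixed set of $\lfloor s/d\rfloor$ vertices pose that many independent two-point testing problems.

### 3.2. Signal approximation

The chain does not satisfy (A3), but a local argument gives a sharper conclusion there. Let $\beta_0$ have $s$ change points, and let it equal $\mu_j$ on the resulting segment $I_j$, for $j=0,\dots,s$. Write $n_j=|I_j|$, and let $\bar y_j$ be the mean of $y$ on $I_j$. This is the oracle estimator of $\mu_j$. The number $s$ may grow with $n$.

**Theorem 2** (Oracle property). *Suppose that (A1), (A2) and (A4) hold. There are a constant $C_1=C_1(H,M,\Delta,\xi)$ and an absolute constant $C_2$ with the following property. Put*
$$\ell_n=\exp\left\{\frac{C_2(\log\lambda)^2}{\log(\lambda/\log n)}\right\}.$$
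*With probability $1-O(1/n)$, simultaneously for all $\lambda\ge C_1\log n$ such that $\min_jn_j\ge\ell_n^3$:*

(i) *every jump of $\hat\beta$ is within $\ell_n$ of a change point, and every change point is within $\ell_n$ of a jump of $\hat\beta$;*

(ii) *the value $\hat\mu_j$ of $\hat\beta$ on the part of $I_j$ farther than $\ell_n$ from the change points satisfies $|\hat\mu_j-\bar y_j|\le\ell_n/n_j$, for all $j$;*

(iii) $\|\hat\beta-\beta_0\|^2\le(s+1)\ell_n$.

**Remark 3.** For $\lambda=(\log n)^2$, the radius $\ell_n$ is a power of $\log n$. For $\lambda=C_1\log n$, it is $\exp\{O((\log\log n)^2)\}$. Part (ii) gives $\max_j\sqrt{n_j}\,|\hat\mu_j-\bar y_j|\le\ell_n^{-1/2}\to0$. Hence, for identically distributed errors with variance $\sigma^2$,
$$\sqrt{n_j}(\hat\mu_j-\mu_j)\to\mathcal N(0,\sigma^2)$$
in distribution, with independent limits for any fixed number of segments. Some tolerance in (i) is necessary, since the exact location of a fixed jump cannot be estimated consistently in Gaussian noise.

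## 4. Comparison with $\ell_1$ fusion

Let $\tilde\beta_\nu$ minimize $\frac12\|y-\beta\|^2+\nu\|D\beta\|_1$. Fan and Guan (2018) proved that its worst-case risk on the chain is polynomial in $n$. The following variant of their result uses a signal covered by Theorem 2.

**Proposition 1.** *On the chain, let the errors be independent and standard normal. Let $\beta_0$ equal one on the first $k=\lfloor n^{1/3}\rfloor$ vertices and zero elsewhere. With probability tending to one,*
$$\inf_{\nu\ge0}\|\tilde\beta_\nu-\beta_0\|^2\ge k/500 .$$

For the same signal, BAR fusion with $\lambda=(\log n)^2$ has polylogarithmic squared error. It therefore improves on the best tuned $\ell_1$ fusion by a factor of at least $n^{1/3-o(1)}$.

## 5. Discussion

Under the conditions above, BAR fusion does not need a consistent initial estimator. The reweighting itself finds the structure.

The results are asymptotic. We have not optimized the constants or the powers of $\log n$, and they are too large to guide tuning at ordinary sample sizes. We do not know whether the factor $n^{o(1)}$ in Theorem 1 can be made polylogarithmic, or whether the separation of gray levels can be dropped. Theorem 2 allows a change point to be represented by several nearby jumps. General designs, higher-order differences and an additional sparsity penalty are not covered.

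## Supplementary Material

Throughout, $C$ denotes a constant that depends only on $\xi$ and the constants in the conditions, and may change from line to line. In the proofs of the theorems, $n$ is large enough in terms of those constants. Since $\lambda\ge\log n$, any such $C$ is then smaller than any fixed positive power of $\lambda$.

### S1. Preliminaries

The objective in (2.1) is quadratic on a subspace, so $S_t$ is linear and symmetric. It fixes constant vectors. If $x\ge0$, replacing $f$ by its positive part does not increase the objective, so $S_tx\ge0$. Thus $S_t$ is doubly stochastic.

Call $\psi$ *admissible* if $D\psi$ vanishes wherever $z^{(t)}$ does. Any entrywise function of $S_tx$ is admissible. The first-order condition is
$$\langle x-S_tx,\psi\rangle=\lambda\langle r_t(x),D\psi/z^{(t)}\rangle\quad\text{for admissible }\psi.\tag{S.1}$$
Taking $\psi=S_tx$ gives
$$B_t(x)=\|x-S_tx\|^2+\lambda\|r_t(x)\|^2=x'(I-S_t)x .$$
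Hence $B_t^{1/2}$ is a seminorm. The choice $f=0$ in (2.1) shows that $B_t(x)\le\|x\|^2$.

**Lemma S1.** *Assume (A1), (A2), and degrees at most $d$. Put $Y=H+2\sqrt{\log n}$. With probability $1-O(1/n)$, we have $\|y\|_\infty\le Y$ and, for all $\lambda\ge2Y$, $b$, $t$ and $e$,*
$$B_0(b)\le C\lambda\|b\|_\infty^2\|Db\|_0\log n,\tag{S.2}$$
$$|z^{(t)}_e|\le2Y,\qquad|r_t(y)_e|\le n|z^{(t)}_e|.\tag{S.3}$$

*Proof.* The bound on $y$ is a union bound. Call an edge small if $|z_e^{(0)}|\le a$, where $2M(1+\xi)d^2a=\exp(-2)$. Put $k=\lceil\log n\rceil$. There are at most $nd^{2k}$ subtrees of $G$ with $k$ edges. Revealing the vertices of such a tree one at a time shows that all its edges are small with probability at most $\{2M(1+\xi)a\}^k$. Thus, with probability at least $1-1/n$, every component formed by the small edges has at most $k$ vertices.

On each component, let $f$ be constant and equal to one of the values of $b$ there. Then $f\ne b$ on at most $k\|Db\|_0$ vertices. Also, $Df\neq0$ on at most $(dk+1)\|Db\|_0$ edges, none of them small. Using $f$ in (2.1) proves (S.2).

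The first part of (S.3) holds because $S_t$ is stochastic. For the second, suppose that $r_t(y)_e\ne0$. In (S.1), take $x=y$, and let $\psi$ indicate an upper level set of $S_ty$ that separates the endpoints of $e$. All terms on the right are nonnegative, and the term for $e$ is $\lambda|r_t(y)_e/z_e^{(t)}|$. The left side is at most $2nY\le n\lambda$. ∎

By (2.3) and (S.3),
$$n|z_e^{(t+1)}|\le(n|z_e^{(t)}|)^2.\tag{S.4}$$
Consequently, once $|z_e^{(t)}|\le n^{-4}$, it decreases to zero, and the remaining values of $|r_t(y)_e|$ sum to at most $2n^{-3}$.

### S2. Proofs for Section 3.1

*Proof of Lemma 1.* We use the power test functions of Moser (1960). Write $z=z^{(t)}$, $r=r_t(D'w)$ and $\psi=|\eta|^{p-2}\eta$. Let $v_e$ be the larger value of $|\eta|$ at the endpoints of $e$. Then $(D\psi)_e=q_e(D\eta)_e$, where
$$2^{2-p}|(D\eta)_e|^{p-2}\le q_e\le pv_e^{p-2},$$
and $q_e=1$ if $p=2$. Define
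$$Q=\sum_eq_er_e^2,\qquad A=\sum_eq_e|z_er_e|,\qquad K=\sum_eq_ez_e^2 .$$
By (S.1), $\|\eta\|_p^p+\lambda Q=\langle w,D\psi\rangle\le\rho A$. The Cauchy–Schwarz inequality gives $A^2\le QK\le\rho AK/\lambda$, so $A\le\rho K/\lambda$. Hölder's inequality gives $K\le pd\|\eta\|_p^{p-2}\|z\|_p^2$. Therefore
$$\|\eta\|_p^p+\lambda Q\le\rho A\le\theta^2\|\eta\|_p^{p-2}\|z\|_p^2 .$$
This proves (a), and it follows that $A\le\theta^p\|z\|_p^p$. The lower bound on $q_e$ gives $\|D\eta\|_{p-1}^{p-1}\le2^pA$, which proves (b). ∎

*Proof of Lemma 2.* Let $U=\{i:|\hat\beta_i^{(t+1)}-b_i|>\delta/4\}$. On $U$ we have $|S_tx-b|>\delta/8$, so
$$|U|\le128\delta^{-2}\{B_t(x)+\|x-b\|^2\}.$$
For each value $a$ of $b$, set $\phi=a$ on $[a-\delta/4,a+\delta/4]$. Extend $\phi$ linearly between these intervals and as a constant beyond the outermost ones. Then $\phi$ is 2-Lipschitz and bounded by $H$.

The vector $f=\phi(\hat\beta^{(t+1)})$ equals $b$ outside $U$, and $|Df|\le2|z^{(t+1)}|$. Moreover, $Df$ has at most $\|Db\|_0+d|U|$ nonzero entries. Using $f$ in (2.1),
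$$B_{t+1}(x)\le2\|x-b\|^2+8H^2|U|+4\lambda(\|Db\|_0+d|U|).\qquad∎$$

For lattices, a sharper form of the next lemma follows from Hütter and Rigollet (2016).

**Lemma S2.** *Under (A1) and (A3), with probability $1-O(1/n)$,*
$$\varepsilon=\bar\varepsilon\mathbf 1+D'w,\qquad n\bar\varepsilon^2\le2\log n,\qquad\|w\|_\infty\le\rho:=C(\log n)^{5/2}.$$

*Proof.* We use the oblivious routing theorem of Goranci *et al.* (2024, Theorem 1.1, in the matrix form of their Section 2.1). It states that every connected graph admits an $|E|\times n$ matrix $R$ such that $D'Rv=v$ for all $v\perp\mathbf 1$, and every row of $RD'$ has $\ell_1$ norm $O(\log^2n)$.

Centering the rows of $R$ preserves both properties. Each row $f$ then has mean zero and $\|Df\|_1\le C\log^2n$. If $a$ is a median of $f$, then by (A3)
$$\|f\|\le\|f-a\mathbf 1\|\le\int_a^\infty|\{f>v\}|^{1/2}dv+\int_{-\infty}^a|\{f<v\}|^{1/2}dv\le\frac{\|Df\|_1}{c_0}.$$
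Take $w=R\varepsilon$, and apply the sub-Gaussian tail bound to its entries and to $\bar\varepsilon$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas S1 and S2. Put $x=\beta_0+\bar\varepsilon\mathbf 1$, so that $y=x+D'w$ and $\|x\|_\infty\le H+1$. Let $\delta=\lambda^{-1/5}$, fix $b\in\mathfrak B(\delta)$, and write $\mathcal E=\|x-b\|^2+\|Db\|_0+1$. The choices of $\lambda$ and $m$ give
$$\theta\le C\lambda^{-1/4}(\log n)^{-1/2},\qquad4\le m\le\log n-2,\qquad\lambda^{m^2}\ge n^{16}.$$

*Step 1: the signal.* By Lemma 1(a) with $p=\log n$, and by (S.3),
$$\|S_tD'w\|_\infty\le C\theta Y\le C\lambda^{-1/4}\le\delta/8\quad\text{for all }t.$$
Lemma 2 therefore gives $B_{t+1}(x)+\mathcal E\le\lambda^2\{B_t(x)+\mathcal E\}$. By (S.2) and $B_0(x)\le2B_0(b)+2\|x-b\|^2$, we have $B_0(x)+\mathcal E\le\lambda^2\mathcal E$. Writing $DS_tx=Db+D(S_tx-b)$, we obtain
$$B_t(x)\le\lambda^{2t+2}\mathcal E,\qquad\|DS_tx\|^2\le C\lambda^{2t+2}\mathcal E.\tag{S.5}$$

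*Step 2: the noise.* For $0\le t\le m$, let $Z_t=\sum_e|z_e^{(t)}|^{m+2-t}$. Recall that $z^{(t+1)}=DS_tx+DS_tD'w$ and $\|DS_tx\|_\infty\le2H+2$. For $t<m$, apply Lemma 1(b) with $p=m+2-t\ge3$. Since $4\theta\le\lambda^{-1/4}$,
$$Z_{t+1}\le2^p\big\{(2H+2)^{p-3}\|DS_tx\|^2+(2\theta)^pZ_t\big\}\le C^m\lambda^{2m}\mathcal E+\lambda^{-p/4}Z_t .$$
These exponents $p$ sum to at least $m^2/2$, and $Z_0\le n^2(2Y)^{m+2}\le n^2\lambda^m$. Hence
$$\|z^{(m)}\|^2=Z_m\le mC^m\lambda^{2m}\mathcal E+\lambda^{-m^2/8}n^2\lambda^m\le\lambda^{3m}\mathcal E .$$
Lemma 1(a) gives $\|z^{(t+1)}\|\le\|DS_tx\|+\|z^{(t)}\|/2$. Thus $\|z^{(t)}\|^2\le C\lambda^{4m}\mathcal E$ for $m\le t<2m$. For those $t$, Lemma 1(a) and (S.5) yield
$$\|\hat\beta^{(t+1)}-x\|^2+\lambda\|r_t(y)\|^2\le2B_t(x)+2\theta^2\|z^{(t)}\|^2\le C\lambda^{4m}\mathcal E.\tag{S.6}$$

*Step 3: sparsity.* Let $F$ consist of the edges with $|r_t(y)_e|>\lambda^{-m}$ for some $m\le t<2m$. This set does not depend on $b$. By (S.6),
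$$|F|\le Cm\lambda^{6m}\mathcal E\le\lambda^{7m}\mathcal E .$$
For $e\notin F$, (2.3) gives $|z_e^{(2m)}|\le2Y\lambda^{-m^2}\le n^{-4}$. The decay in (ii) now follows from (S.4).

*Step 4: later iterations.* Apply (S.1) to $y$ with $\psi=\hat\beta^{(t+1)}-\hat\beta^{(t)}$. Writing $r=r_t(y)$, we get
$$\|y-\hat\beta^{(t+1)}\|^2-\|y-\hat\beta^{(t)}\|^2=2\lambda\sum_er_e(1-r_e)-\|\psi\|^2.\tag{S.7}$$
Every real $a$ satisfies $a(1-a)\le\min\{1/4,|a|,-\log|a|\}$. Fix $T\ge2m$, and sum $r_e(1-r_e)$ over $2m\le t<T$.

For $e\in F$, the steps that end with $|z_e|>n^{-4}$ form an initial run. By telescoping, they contribute at most $\log(2Yn^4)$. The next step contributes at most $1/4$, and all later steps at most $2n^{-3}$. An edge outside $F$ contributes at most $2n^{-3}$ in total. Therefore
$$\|y-\hat\beta^{(T)}\|^2-\|y-\hat\beta^{(2m)}\|^2\le C\lambda(|F|\log n+1).$$

Up to a term not involving $\beta$, $\|y-\beta\|^2$ equals $\|\beta-x\|^2-2\langle w,D\beta\rangle$. Also, $|\langle w,z^{(t)}\rangle|\le\rho(2Y|F|+1)$ for $t\ge2m$. Together with (S.6), these facts give
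$$\|\hat\beta^{(T)}-x\|^2\le\lambda^{8m}\mathcal E.$$
Since $\|x-\beta_0\|^2\le2\log n$, both $|F|$ and $\|\hat\beta^{(T)}-\beta_0\|^2$ are at most $\lambda^{9m}\{\|b-\beta_0\|^2+\|Db\|_0+1\}$. Finally, $m\log\lambda\le5(\log n\log\lambda)^{1/2}$, and $b$ was arbitrary. ∎

### S3. Proof of Theorem 2

Let $\chi_e$ be the indicator of $\{i>e\}$. At iteration $t$, define the partial sums
$$u_e(x)=\sum_{i\le e}(S_tx-x)_i=\langle(I-S_t)\chi_e,x\rangle,\qquad u_0=u_n=0 .$$
If $z_e^{(t)}\ne0$, (S.1) with $\psi=\chi_e$ gives
$$r_t(x)_e=z_e^{(t)}u_e(x)/\lambda,\qquad(DS_tx)_e=(z_e^{(t)})^2u_e(x)/\lambda.\tag{S.8}$$
These identities also hold if $z_e^{(t)}=0$.

Let $\gamma_t$ be the maximum of $B_t(\chi_\tau)$ over the change points $\tau$, with $\gamma_t=0$ if there are none. As $S_t$ is doubly stochastic, $\|(I-S_t)\chi_\tau\|_1=2B_t(\chi_\tau)$. Hence, for every $x$ and every change point $\tau$,
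$$|u_\tau(x)|\le2\gamma_t\|x\|_\infty.\tag{S.9}$$

**Lemma S3.** *Suppose that all jumps of $x$ are at change points of $\beta_0$. Then:*

(a) $|u_e(x)|\le2\gamma_t\|x\|_\infty$ *for all $e$;*

(b) *the total variation of $S_tx$ within each $I_j$ is at most $4\|x\|_\infty$;*

(c) $|(S_tx-x)_i|\le2\gamma_t\|x\|_\infty/k$ *if $k\ge1$ is an integer and $|i-e|>k$ for every jump $e$ of $x$.*

*Proof.* Put $g_i=(S_tx-x)_i=u_i-u_{i-1}$. Where $x$ has no jump, (S.8) gives
$$g_{e+1}-g_e=u_{e+1}-2u_e+u_{e-1}=(z_e^{(t)})^2u_e/\lambda .$$
Thus the positive and negative parts of $u$ are convex on each segment. With (S.9), this proves (a). It also shows that $\{u\ge0\}$ and $\{u\le0\}$ are intervals within a segment. So $S_tx$ has at most two monotone pieces there, which proves (b).

For (c), assume by symmetry that $g_i>0$. Then $u_i>0$ or $u_{i-1}<0$. In the first case, induction gives $g_{i+l}\ge g_i$ and $u_{i+l}>lg_i$ for $l\le k$. The end of the chain cannot be reached, because $u_n=0$. Now (a) gives the claim. In the second case, argue to the left. ∎

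For an interval $W$, let $\|\cdot\|_W$ be the Euclidean norm over its vertices, or over its internal edges. Put $\kappa=18\log n$ and $\vartheta=(\kappa/\lambda)^{1/2}$.

**Lemma S4.** *Under (A1), with probability $1-O(1/n)$, the following hold for all $\lambda$, $t$, intervals $W$ and integers $h\ge1$:*

(a) $|\sum_{i\in W}\varepsilon_i|\le(\kappa|W|)^{1/2}$ *and* $\|\varepsilon\|_W^2\le2|W|+\kappa$;

(b) $\|r_t(\varepsilon)\|_\infty\le\vartheta$;

(c) $N_t(W):=\|S_t\varepsilon\|_W^2+\lambda\|r_t(\varepsilon)\|_W^2\le2|W|/h+2\kappa+4\vartheta^2h\|z^{(t)}\|_W^2$.

*Proof.* Split $W$ into consecutive blocks of length $h$, the last possibly shorter, and let $P$ average over the blocks. The normalized block sums $X$ are independent, and (A1) implies $E\exp(X^2/4)\le\sqrt2$. Markov's inequality and a union bound over at most $n^3$ partitions show that, with probability at least $1-1/n$,
$$\|P\varepsilon\|_W^2\le2\lceil|W|/h\rceil+16\log n\quad\text{for all }W,h.$$
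The choices $h=|W|$ and $h=1$ give (a).

Write $\eta=S_t\varepsilon$, $u=u(\varepsilon)$ and $v=\max(|\eta_e|,|\eta_{e+1}|)$. We claim that
$$|u_e|\,v\le\kappa/4.\tag{S.10}$$
By symmetry, assume that $u_e>0$ and $v>0$. Then $\eta_{e+1}\ge\eta_e$, so $v=\eta_{e+1}$ or $v=-\eta_e$. In the first case, let $k\ge1$ be the least integer with $u_{e+k}\le0$. By (S.8), $\eta_i\ge v$ for $e<i\le e+k$. Thus
$$u_e\le\sum_{i=e+1}^{e+k}(\varepsilon_i-\eta_i)\le\sqrt{\kappa k}-kv\le\kappa/(4v).$$
In the second case, argue to the left. Since $\lambda r_t(\varepsilon)_e^2=u_e(D\eta)_e$, (b) follows.

Summation by parts, with (S.10) for the two boundary terms, gives $N_t(W)\le\langle\varepsilon,\eta\rangle_W+\kappa/2$. The vector $\varepsilon-P\varepsilon$ sums to zero on $W$, and its partial sums are bounded by $2\sqrt{\kappa h}$. Hence
$$\begin{aligned}\langle\varepsilon,\eta\rangle_W&\le\|P\varepsilon\|_W\|\eta\|_W+2\sqrt{\kappa h}\,\|z^{(t)}\|_W\|r_t(\varepsilon)\|_W\\&\le\tfrac12N_t(W)+\tfrac12\|P\varepsilon\|_W^2+2\vartheta^2h\|z^{(t)}\|_W^2 .\end{aligned}$$
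Rearranging proves (c). ∎

**Lemma S5.** *Let $\tau$ be a change point with jump $J$, and let $i\le\tau<i'$ lie in the two adjacent segments. Suppose that $|f-\beta_0|\le\delta\le\Delta/4$ at $i$ and $i'$. Suppose also that, between $i$ and $i'$, $Df$ equals $z^{(t+1)}$ on a set of at most $K$ edges and vanishes on the others. Then*
$$B_{t+1}(\chi_\tau)^{1/2}\le\frac{\|f-\beta_0\|_{[i,i']}+\delta(i'-i+1)^{1/2}+(\lambda K)^{1/2}}{|J|-2\delta}.$$

*Proof.* In (2.1), use the vector that equals $(f-f_i)/(f_{i'}-f_i)$ on $[i,i']$, zero to the left, and one to the right. Its penalty is at most $\lambda K/(f_{i'}-f_i)^2$. On $[i,i']$, it differs from $\chi_\tau$ by $(f-\tilde f)/(f_{i'}-f_i)$, where $\tilde f=f_i+(f_{i'}-f_i)\chi_\tau$ is within $\delta$ of $\beta_0$. ∎

*Proof of Theorem 2.* Work on the events of Lemmas S1 and S4. Take $C_1\ge18^2$, so that $\lambda^{-1/2}\le\vartheta\le1/4$. The constants $C$ below do not depend on $C_1$. Define
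$$m=\lceil40\log\lambda/\log(1/\vartheta)\rceil,\qquad\alpha=\vartheta^m,\qquad L=\lceil\lambda^{8m}\rceil .$$
Then $80\le m\le\lambda$ and $\lambda^{-m/2}\le\alpha\le\lambda^{-40}$. Since $\log(1/\vartheta)\ge\frac14\log(\lambda/\log n)$, we can choose an absolute constant $C_2$ with $\ell_n\ge L^5$. Every segment then has length at least $L^{15}$.

Because $(Y+H)^2\le C\lambda$, Lemma S5 with $f=\hat\beta^{(t+1)}$ gives
$$B_{t+1}(\chi_\tau)\le C\lambda(i'-i)\quad\text{if }|\hat\beta^{(t+1)}-\beta_0|\le\Delta/4\text{ at }i\text{ and }i'.\tag{S.11}$$

*Step 1: noise near a change point.* For a change point $\tau$ and an integer $k\in[\lambda,L]$, let $W_k=\{i:|i-\tau|\le2k\}$. By Lemma S3(b), $S_t\beta_0$ has total variation at most $10H$ on $W_k$. Lemma S4(b) therefore gives
$$\|z^{(t+1)}\|_{W_k}\le\vartheta\|z^{(t)}\|_{W_k}+10H .$$
With Lemma S4(a), this yields $\|z^{(t)}\|_{W_k}\le C(\vartheta^t\sqrt k+1)$. Apply Lemma S4(c), first with $h=\lceil1/\vartheta\rceil$ and then with $h=\lceil\alpha^{-2}\rceil$. Since $\kappa\le\vartheta k$ and $\alpha^4L\ge\lambda$,
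$$N_t(W_k)\le C\vartheta k\quad(t\ge0),\qquad N_t(W_L)\le C\alpha^2L\quad(t\ge2m).\tag{S.12}$$
Enlarge $C_1$ so that the first bound is at most $k\Delta^2/64$.

On each side of $\tau$, the window $W_k$ has $k$ vertices farther than $k$ from $\tau$. On each side, choose the one at which $|S_t\varepsilon|$ is least. By Lemma S3(c), at these two vertices $i<i'$,
$$|\hat\beta^{(t+1)}-\beta_0|\le2H\gamma_t/k+\{N_t(W_k)/k\}^{1/2}.\tag{S.13}$$

*Step 2: the first $3m$ iterations.* We claim that $\gamma_t\le\lambda^{2t+3}$ for $t\le3m$. For $t=0$, this follows from (S.2). If it holds for some $t<3m$, take $k=\lceil16H\lambda^{2t+3}/\Delta\rceil\in[\lambda,L]$. The right side of (S.13) is then at most $\Delta/4$, and (S.11) gives $\gamma_{t+1}\le C\lambda k\le\lambda^{2t+5}$. In particular, $\gamma_t\le\alpha^2L$ for $t\le3m$.

By (S.8) and Lemma S3(a, b), with the sum over the internal edges of $W_L$,
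$$\lambda\|r_t(\beta_0)\|_{W_L}^2=\sum_eu_e(\beta_0)(DS_t\beta_0)_e\le20H^2\gamma_t .$$
With (S.12), this gives $\|r_t(y)\|_{W_L}^2\le\alpha^2L$ for $2m\le t<3m$. Call an edge of $W_L$ *closed* if $|r_t(y)_e|\le\alpha^{1/2}$ for all those $t$. At most $m\alpha L$ edges of $W_L$ are not closed. Each closed edge satisfies
$$|z_e^{(3m)}|\le2Y\alpha^{m/2}\le L^{-2}.$$

*Step 3: the blurring becomes slow.* Put $T=2\lfloor\lambda^2/2\rfloor$ and $\omega_t=(\gamma_t/L)^{1/2}$. We show by induction, for $3m\le t\le T$, that $\omega_t\le t\lambda^{-10}$ and that $|z_e^{(t)}|\le L^{-2}$ on the closed edges of all windows. Step 2 gives the case $t=3m$.

Whenever $\gamma_t\le L$, Lemmas S3(a) and S4(b) and (S.8) give, for every edge,
$$|r_t(y)_e|\le\vartheta+2H\gamma_t|z_e^{(t)}|/\lambda\le1/4+L|z_e^{(t)}|.\tag{S.14}$$
So the closed edges remain below $L^{-2}$ at time $t+1$.

Fix $\tau$, with jump $J$. On $W_L$, let $f$ agree with $\hat\beta^{(t+1)}$ at the left end and have the same increments, except that the increments on closed edges are set to zero. Then $|f-\hat\beta^{(t+1)}|\le4/L\le\alpha$. By (S.12) and (S.13), Lemma S5 applies with $\delta=C(\omega_t^2+\alpha)$ and $K=m\alpha L$.

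To bound $\|f-\beta_0\|_{W_L}$, write
$$S_t\beta_0-\beta_0=J(S_t-I)\chi_\tau+(S_t-I)(\beta_0-J\chi_\tau).$$
The first term has norm at most $|J|\gamma_t^{1/2}$. The vector $\beta_0-J\chi_\tau$ has no jump within $L$ of $W_L$. By Lemma S3(c), the entries of the second term on $W_L$ are therefore bounded by $6H\omega_t^2$. With (S.12),
$$\|f-\beta_0\|_{W_L}\le\sqrt L\,\{|J|\omega_t+C(\omega_t^2+\alpha)\}.$$
Apply Lemma S5, divide by $\sqrt L$, and maximize over $\tau$. Since $\omega_t\le\lambda^{-8}$,
$$\omega_{t+1}\le\omega_t+C\{\omega_t^2+(\lambda m\alpha)^{1/2}\}\le\omega_t+C\lambda^{-16}\le(t+1)\lambda^{-10}.$$
This completes the induction. In particular, $\gamma_t\le L$ for all $t\le T$.

*Step 4: no jumps away from the change points.* Let the *core* of $I_j$ consist of its vertices farther than $L^3$ from all change points. For an edge inside a core and $t<T$, Lemmas S3(c) and S4(b) give
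$$|z_e^{(t+1)}|\le|z_e^{(t)}|/4+4H/L^2 .$$
Since $T/2\ge(\log n)^2$ and $L\le n$, we have $|z_e^{(T/2)}|\le1/(4L)$. By (S.14), this difference is then at least halved in each of the next $T/2$ steps. Thus $|z_e^{(T)}|\le n^{-4}$, and by (S.4) it decreases to zero.

*Step 5: the true jumps persist.* We claim that $\gamma_t\le L^4$ for all $t\ge T$. This holds at $T$; suppose that it holds at $t$. By (S.9),
$$\Big|\sum_{i\in I_j}(\hat\beta^{(t+1)}_i-y_i)\Big|\le4YL^4 .$$
The vector $\hat\beta^{(t+1)}$ varies by at most $n^{-3}$ on the core, which omits at most $3L^3$ vertices of $I_j$. Hence, for $i$ in the core,
$$|\hat\beta_i^{(t+1)}-\bar y_j|\le\frac{4YL^4+6YL^3+1}{n_j}\le\frac{L^5}{n_j}.\tag{S.15}$$
Also $|\bar y_j-\mu_j|\le(\kappa/n_j)^{1/2}$, so $|\hat\beta^{(t+1)}-\beta_0|\le\Delta/4$ on all cores. Applying (S.11) to the two core vertices nearest to each $\tau$, one on each side, gives $\gamma_{t+1}\le C\lambda L^3\le L^4$. This proves the claim.

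Every limit point is therefore constant on each core, and its values on adjacent cores differ by at least $\Delta/2$. This proves (i), and (S.15) proves (ii). The squared error on $I_j$ is at most
$$3L^3(Y+H)^2+2L^{10}/n_j+2\kappa\le\ell_n,$$
which proves (iii). ∎

### S4. Proof of Proposition 1

Put $u_e=\sum_{i\le e}(\tilde\beta_\nu-y)_i$. The optimality conditions give $|u_e|\le\nu$, with equality at every jump of $\tilde\beta_\nu$.

We may assume that $\|\tilde\beta_\nu-\beta_0\|^2\le k/10$. Then $\tilde\beta_\nu$ exceeds $1/2$ somewhere in $[1,k]$ and is below $1/2$ somewhere in $(k,2k]$. So it has a jump at some $e<2k$. On the event of Lemma S4(a), for large $n$,
$$\nu=|u_e|\le(2k\cdot k/10)^{1/2}+(2\kappa k)^{1/2}\le k .$$

Fix $k$ disjoint intervals of length $k^2$. Since $P\{|\mathcal N(0,1)|\ge3\}>1/500$, with probability tending to one at least $k/500$ of them satisfy $|\sum\varepsilon_i|\ge3k$. On each such interval,
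$$\Big|\sum(\tilde\beta_\nu-\beta_0)_i\Big|\ge3k-2\nu\ge k,$$
so the squared error there is at least one. None of the events used depends on $\nu$. ∎
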